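\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{theorem}
\newtheorem{theorem}{\bf{Theorem}}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf
A Tight Exponent for the Controllability of \\
Networks with Resolving Leaders
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how much of a consensus network must be controllable when its leaders are resolving, that is, when no two agents have the same vector of distances to the leaders. We consider connected undirected networks with unit coupling weights and a fixed number $m\geq 2$ of leaders. We show that the smallest rank of the controllability matrix, over such networks with resolving leaders and at least $n$ nodes, is $n^{1/m+o(1)}$. The lower bound is a counting argument. Our main result is the matching construction. It has maximum degree three and only $n^{1/m+o(1)}$ distinct Laplacian eigenvalues, so no other placement of the $m$ leaders gives a larger exponent.
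\end{abstract}

\section{Introduction}
A network of agents running the consensus protocol can be steered by applying inputs to a few of them, called the leaders. How much of the state space is then reachable depends on the interaction graph. The best known obstruction is that some agents look alike from the leaders. This idea has been formalized through symmetries and equitable partitions, which give upper bounds on the rank of the controllability matrix (e.g., \cite{Rahmani09,Egerstedt12,Zhang14}).

Lower bounds have been obtained from graph distances. For a single leader, it was shown in \cite{Zhang11} that the rank is at least the number of distinct distances to the leader. Yaz{\i}c{\i}o\u{g}lu, Abbas and Egerstedt \cite{Yazicioglu12} treated several leaders by assigning to each node its vector of distances to the leaders. Their bound is the maximum length of a suitably ordered sequence of these vectors. It was extended to weighted graphs in \cite{Yazicioglu16}, and its computation and its relation to zero forcing were studied in \cite{Shabbir23,Yazicioglu22}. With several leaders, the number of distinct distance vectors is no longer a lower bound: \cite[Prop.~3.3]{Yazicioglu16} gives uncontrollable cycles with two leaders in which all distance vectors are distinct. The rank of such an $n$-node cycle is still at least $n/2$.

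In this paper we ask how small the rank can be when all distance vectors are distinct. Leaders with this property are called \emph{resolving}. They rule out every obstruction coming from an equitable partition, and one might expect them to control a fixed fraction of the dimensions. A linear estimate of this kind, $n/m$ for the length of the longest sequence, is asserted within the proof of Proposition~4.1 in the arXiv version of \cite{Shabbir23}. We show that no linear estimate holds, even for the rank. For unit weights and every fixed $m\geq2$, the smallest rank is $n^{1/m+o(1)}$.

The exponent $1/m$ in the lower bound is elementary. It already follows from \cite{Zhang11} and the classical bound on the size of a graph with a small resolving set \cite{Khuller96,Hernando10}, and we only sharpen the constant. The difficulty is to attain it with unit weights. The closest example that we could extract from the literature is the three-peg Tower of Hanoi graph. It has $3^j$ nodes, is resolved by two of them \cite{Klavzar13}, and has $3\cdot2^{j-1}-1$ distinct Laplacian eigenvalues \cite{Grigorchuk06}. This gives the exponent $\log_3 2\approx0.631$ for two leaders, whereas the optimal exponent is $1/2$. Our construction is also recursive, and it borrows from the spectral theory of self-similar graphs \cite{Teplyaev98,Grigorchuk06} the use of eigenvectors that vanish where the pieces are joined.

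The paper is organized in four further sections. Section \ref{prelim} fixes the model and the notation. Section \ref{controllability} proves the lower bound and states the main theorem. Section \ref{construct} builds the networks that prove this theorem, and Section \ref{conclusion} closes with the gap that remains.

\section{Preliminaries}
\label{prelim}
Let $\mathcal{G}=(V,E)$ be a connected simple undirected graph with $n$ nodes, of which $m$ are leaders, numbered $1,\dots,m$. We identify a vector $x\in\mathbb{R}^n$ with a function on $V$. The Laplacian acts by
\begin{equation}
(Lx)(v)=\sum_{u:\,(u,v)\in E} w_{uv}\,\big(x(v)-x(u)\big),
\end{equation}
where $w_{uv}=w_{vu}>0$. All weights equal $1$ unless the network is said to be weighted. The dynamics and the controllability matrix are
\begin{equation}
\dot x=-Lx+Bu,\qquad
\Gamma=\big[B\ \ {-LB}\ \cdots\ (-L)^{n-1}B\big],
\end{equation}
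where the $k^{th}$ column of $B$ is the indicator vector of leader $k$. The range of $\Gamma$ is the smallest $L$-invariant subspace that contains these columns.

Let $q(\mathcal{G})$ be the number of distinct eigenvalues of $L$. Since $L$ is symmetric, its minimal polynomial has degree $q(\mathcal{G})$. Hence every input matrix with $\mu$ columns gives
\begin{equation}
\label{muq}
\rank(\Gamma)\leq \mu\, q(\mathcal{G}).
\end{equation}

Distances count edges, also in weighted networks. We write $d_k(v)$ for the distance from leader $k$ to $v$, and call $d(v)=(d_1(v),\dots,d_m(v))$ the \emph{distance vector} of $v$. The number of distinct distance vectors is denoted by $\nu$.

\begin{definition}
(Resolving Leaders): The leaders are \emph{resolving} if $d(u)\neq d(v)$ whenever $u\neq v$, that is, if $\nu=n$.
\end{definition}

We will verify distance formulas with the following test. Suppose that an integer function $f$ on $V$ changes by at most one along each edge, and that every node other than $u$ has a neighbor at which $f$ is smaller by one. Then $f(v)-f(u)$ is the distance from $u$ to $v$. Indeed, the first condition bounds the distance from below, and the second produces a path of that length. We call this the \emph{descent test}. All logarithms are to base two.

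\section{Controllability of Networks with Resolving Leaders}
\label{controllability}
We begin with the two known bounds between which the rank lies.

\begin{definition}
(PMI Sequence \cite{Yazicioglu12,Yazicioglu16}): A sequence of vectors $(d^1,\dots,d^p)$ is \emph{pseudo-monotonically increasing} (PMI) if each $i$ has an index $k_i$ such that $[d^j]_{k_i}>[d^i]_{k_i}$ for all $j>i$.
\end{definition}

Let $\delta$ be the maximum length of a PMI sequence of distance vectors. A partition of $V$ is an \emph{external equitable partition} (EEP) if any two nodes of one cell have equally many neighbors in each other cell. Let $\pi^*$ be the coarsest EEP in which every leader forms a cell by itself, and let $|\pi^*|$ be its number of cells.

\begin{theorem}
\label{known}
\cite{Yazicioglu12,Yazicioglu16}
Every connected network with unit weights satisfies
\begin{equation}
\delta\leq\rank(\Gamma)\leq|\pi^*|.
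\end{equation}
The first inequality also holds for weighted networks.
\end{theorem}

By induction on the radius, every ball around a leader is a union of cells of $\pi^*$. Nodes in one cell therefore share their distance vector, and resolving leaders force $|\pi^*|=n$. In that case the upper bound permits complete controllability. To see what the lower bound guarantees, we count vectors by an induction in the manner of the Sauer--Shelah lemma \cite{Sauer72}.

\begin{prop}
\label{count}
Every connected network with $m$ leaders, weighted or not, satisfies $\nu\leq m+\binom{\delta-1}{m}$. In particular,
\begin{equation}
\label{lower}
\rank(\Gamma)\geq\delta\geq\big(m!\,(\nu-m)\big)^{1/m}.
\end{equation}
\end{prop}
\begin{proof}
For a finite set $S\subset\mathbb{Z}^j$, let $\lambda=\lambda(S)$ be the maximum length of a PMI sequence in $S$. We claim that $|S|\leq\binom{\lambda+j-1}{j}$. This is clear if $j=1$ or $S$ is empty, and we use induction on $j$ and then on $|S|$.

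Let $S_0$ consist of the vectors of $S$ with the smallest last entry. A vector of $S_0$ can be placed in front of any PMI sequence in $S\setminus S_0$, so $\lambda(S\setminus S_0)\leq\lambda-1$. Deleting the last entry maps $S_0$ injectively to a subset of $\mathbb{Z}^{j-1}$ whose PMI sequences have length at most $\lambda$. Thus
\[
|S|\leq\binom{\lambda+j-2}{j}+\binom{\lambda+j-2}{j-1}=\binom{\lambda+j-1}{j}.
\]

Now let $S$ be the set of distance vectors of the non-leader nodes, so that $|S|=\nu-m$. Leader $k$ is the only node with $d_k=0$. Hence the $m$ leaders can be placed in front of any PMI sequence in $S$, and $\lambda(S)\leq\delta-m$. The claim gives the first inequality, and (\ref{lower}) follows from $\binom{\delta-1}{m}\leq\delta^m/m!$ and Theorem \ref{known}.
\end{proof}

For $m=1$ the first inequality reads $\nu\leq\delta$, which recovers the bound of \cite{Zhang11}. For general $m$, the order $\nu^{1/m}$ is easy to attain if we allow either weights or repeated distance vectors.

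\textit{Example:} Fix an integer $K\geq1$ and consider two networks.

The nodes of the first are the vectors $a=(a_0,\dots,a_m)$ of nonnegative integers with sum $K$. Moving one unit from $a_i$ to $a_j$, $j\neq i$, gives an edge of weight $a_i(a_j+1)$, and the reverse move gives the same weight. These are the rates of the symmetric inclusion process \cite{Giardina10}. Leader $k$ is the node with $a_k=K$.

The second is the unweighted Hamming graph on the words of length $K$ over $\{0,\dots,m\}$. Leader $k$ is the word $k\cdots k$, and $a_k$ counts the letters equal to $k$.

In both networks $d_k=K-a_k$, so $\nu=\binom{K+m}{m}$. In the first one the leaders are resolving. The total weights from a node to the levels $a_k+1$ and $a_k-1$ are $(K-a_k)(a_k+1)$ and $a_k(K-a_k+m)$ in the first network, and $K-a_k$ and $ma_k$ in the second. Hence the functions of $a_k$ form an $L$-invariant subspace of dimension $K+1$. These $m$ subspaces share the constants, so $\rank(\Gamma)\leq mK+1$.

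Conversely, for $i=0,\dots,K-1$ and, within each $i$, for $k=1,\dots,m$, list the vector with $i$ in entry $k$ and $K$ elsewhere. Ending the list with $(K,\dots,K)$ gives a PMI sequence. Therefore
\[
\delta=\rank(\Gamma)=mK+1\leq m\,(m!\,\nu)^{1/m}.
\]

The first network relies on tuned weights, and the second on having exponentially many nodes with the same distance vector. Our main result shows that the exponent $1/m$ can be reached with neither.

\begin{theorem}
\label{main}
For every $m\geq2$ there is a constant $C_m$ with the following property. For every integer $N\geq4$ there is a connected network $\mathcal{G}$ with unit weights, maximum degree at most three, at least $N$ nodes and $m$ resolving leaders, such that
\begin{equation}
\label{upper}
q(\mathcal{G})\leq N^{1/m}\,2^{C_m\sqrt{\log N\,\log\log N}}.
\end{equation}
\end{theorem}

The proof occupies Section \ref{construct}. Together with (\ref{muq}) and (\ref{lower}), the theorem answers our question.

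\begin{cor}
\label{answer}
Fix $m\geq2$. Let $\rho_m(n)$ be the smallest value of $\rank(\Gamma)$ over the connected unit-weight networks with at least $n$ nodes and $m$ resolving leaders. For $n\geq\max\{4,m\}$,
\begin{align}
\rho_m(n)&\geq\big(m!\,(n-m)\big)^{1/m},\\
\rho_m(n)&\leq m\,n^{1/m}\,2^{C_m\sqrt{\log n\,\log\log n}}.
\end{align}
In particular, $\rho_m(n)=n^{1/m+o(1)}$.
\end{cor}

If $n$ is the actual number of nodes of a network from Theorem \ref{main}, then $\delta$ and $\rank(\Gamma)$ are both $n^{1/m+o(1)}$, while $|\pi^*|=n$. So on these networks the lower bound of \cite{Yazicioglu12} has the correct exponent, and the upper bound is too large by the power $m$. By (\ref{muq}), the rank stays at most $n^{1/m+o(1)}$ for every input matrix with a bounded number of columns.

\section{Constructing the Networks}
\label{construct}
In this section we describe an operation that multiplies the number of nodes by at least $c^m$, and multiplies our bounds on the distances and on the rank by only $O(c\log c)$. It takes $c^m$ copies of a network, indexed by $\omega\in\{0,\dots,c-1\}^m$. Leader $k$ reaches copy $\omega$ with a delay proportional to $\omega_k$, so the $m$ delays identify the copy. On the other hand, leader $k$ produces the same signal in all copies with the same $\omega_k$, which keeps the rank small. Most of the work goes into giving the connecting nodes distinct distance vectors as well.

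Fix integers $m\geq2$ and $s\geq1$, and put
\[
c=2^s,\qquad I=\{0,\dots,c-1\},\qquad\gamma=48\,msc.
\]

\begin{definition}
(Admissible Network): A connected unit-weight network with $m$ resolving leaders is \emph{$R$-admissible} if all degrees are at most three, the leaders have degree at most two, and all entries of its distance vectors are at most $R$.
\end{definition}

Let $\mathcal{H}$ be $R$-admissible, where $R\geq2mc$ is an integer. We first enclose $\mathcal{H}$ in a \emph{module} $\mathcal{M}$. Take a path $z_1,\dots,z_m$, and attach to each $z_k$ a path with $R$ edges that ends in a leaf $p_k$. We call the resulting tree the \emph{frame} and its leaves the \emph{ports}. The distance between two different ports in the frame is
\[
P_{kl}=2R+|k-l|,\qquad 2R<P_{kl}<3R.
\]
For each $k$, add a \emph{stem}: a path $y_{k,1},\dots,y_{k,2R}$ whose last node is leader $k$ of $\mathcal{H}$ and whose other nodes are new. Join $y_{k,1}$ both to $p_k$ and to the neighbor of $p_k$ in the frame.

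The module has $3mR$ nodes outside $\mathcal{H}$. Its degrees are at most three, and its ports have degree two. Let $g_k$ be the distance from $p_k$ in $\mathcal{M}$, and for $k\neq l$ put
\[
\eta_{kl}=g_k+g_l-P_{kl}.
\]

\begin{prop}
\label{module}
The module has the following properties.
\begin{enumerate}
\item[(a)] $g_k(p_l)=P_{kl}$, $0\leq g_k\leq4R$ and $0\leq\eta_{kl}\leq6R$.
\item[(b)] For every node $v$ and every $k$, there is an $l\neq k$ such that $\eta_{kl}(v)$ is zero, odd, or greater than $R$.
\item[(c)] The map $v\mapsto(g_1(v),\dots,g_m(v))$ is injective.
\end{enumerate}
\end{prop}
\begin{proof}
Let $e_{kl}\leq R$ be the distance between leaders $k$ and $l$ in $\mathcal{H}$. We claim that $g_k$ is the tree distance from $p_k$ on the frame, that it is $2R$ plus the distance from leader $k$ on $\mathcal{H}$, and that
\begin{align*}
g_k(y_{k,t})&=t,\\
g_k(y_{l,t})&=\min\{P_{kl}-1+t,\ 4R+e_{kl}-t\},\quad l\neq k.
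\end{align*}
The minimum equals $P_{kl}$ at $t=1$ and $2R+e_{kl}$ at $t=2R$, so the formulas fit together at both ends of stem $l$. A node of this stem descends toward the frame if the first term attains the minimum, and toward $\mathcal{H}$ otherwise. The descent test proves the claim. The minimum is at most the average of its two terms, which is less than $4R$. The remaining bounds on $g_k$ are immediate, and those on $\eta_{kl}$ follow from them and the triangle inequality. This proves (a).

For every $k$, a frame node lies on the tree path from $p_k$ to some other port $p_l$, and then $\eta_{kl}=0$. Outside the frame we have $g_k\geq2R$, except that $g_k(y_{k,t})=t<2R$ on the new nodes of stem $k$. If $g_k$ and $g_l$ are both at least $2R$, then $\eta_{kl}>R$. Moreover,
\[
\eta_{kl}(y_{k,t})=\min\{2t-1,\ 4R+e_{kl}-P_{kl}\},
\]
and the second term exceeds $R$. So outside the frame every $\eta_{kl}$ is odd or greater than $R$. This proves (b).

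It also shows that the frame nodes are exactly the nodes at which some $\eta_{kl}$ vanishes. They are distinguished from each other because the nodes of a tree are determined by their distances to the leaves. A new stem node is identified by its unique entry below $2R$. The remaining nodes lie in $\mathcal{H}$, whose leaders are resolving. This proves (c).
\end{proof}

Next, we connect $c^m$ modules into a network $\mathcal{H}'$. Put
\begin{gather*}
\ell_k=10R+2k,\qquad U=11cR,\qquad T=2U,\\
h=(m-1)s,\qquad Z=(h+1)T.
\end{gather*}
Each $\ell_k$ is even, and $\ell_k\leq11R$, so that $c\ell_k\leq U$. Since $h+1\leq ms$ and $msc\geq4$,
\begin{equation}
\label{sizes}
Z+14R\leq26\,mscR,\qquad 2Z+14R\leq\gamma R.
\end{equation}
The lengths $\ell_k$ have one further property. Let $k\neq l$, and let $a,b$ be integers, not both zero, with $|a|,|b|<c$. Then $a\ell_k+b\ell_l$ is even, and
\begin{equation}
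\label{arith}
0<|a\ell_k+b\ell_l|<R\quad\text{or}\quad|a\ell_k+b\ell_l|>8R.
\end{equation}
Indeed, this number is $10R(a+b)+2(ka+lb)$. If $a+b=0$, it equals $2a(k-l)$, which is nonzero and smaller than $2mc\leq R$ in absolute value. Otherwise its absolute value exceeds $10R-4mc\geq8R$.

For each $k$ we define a hierarchy of \emph{boxes of type $k$} in $I^m$. List the $h$ binary digits of the coordinates $\omega_l$, $l\neq k$, one coordinate after another, and within each coordinate from the least to the most significant. A box of \emph{level} $i\in\{0,\dots,h\}$ is a class of points that agree in everything except the first $i$ listed digits. Thus the boxes of level $0$ are the points, and those of level $h$ are the $c$ \emph{slices} $\{\omega:\omega_k=a\}$. Every box $X$ is a product of intervals, and its coordinatewise minimum $\beta=\beta(X)$ is its \emph{corner}.

A box of level $i<h$ and its \emph{sibling} together form their \emph{parent} of level $i+1$. The corners of two siblings differ in a single coordinate $l\neq k$, their \emph{direction}. Both the direction and the size of the difference depend only on $k$ and $i$. The \emph{lower} sibling has the same corner as the parent, and the other sibling is called \emph{upper}.

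The network $\mathcal{H}'$ consists of the following parts.
\begin{enumerate}
\item \emph{Modules.} There is a copy $\mathcal{M}_\omega$ of $\mathcal{M}$ for each $\omega\in I^m$.
\item \emph{Wires.} For each box $X$ of type $k$ and level $i$, there is a path with nodes $(k,X,t)$, $iT<t\leq(i+1)T$. We call $t$ the \emph{height}, and write $t^+=(i+1)T$ for the height of the top node. The bottom node of the wire of a point $\omega$ is joined to port $p_k$ of $\mathcal{M}_\omega$. The top nodes of two sibling wires and the bottom node of their parent's wire form a triangle.
\item \emph{Buses.} For each $k$ there is a path, bus $k$, with positions $\xi=0,\dots,c\ell_k-1$. It is divided into consecutive blocks $0,\dots,c-1$ of $\ell_k$ nodes each. The top node of the wire of the slice $\{\omega_k=a\}$ is joined to the two middle nodes of block $a$. The \emph{depth} $\tau$ of a bus node is $1$ at the two middle nodes of its block, and increases by one at each step to $\ell_k/2$ at the ends of the block.
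\end{enumerate}
Leader $k$ of $\mathcal{H}'$ is position $0$ of bus $k$. The network is connected, its degrees are at most three, and its leaders have degree one.

\begin{prop}
\label{distances}
In $\mathcal{H}'$, the function $f_k=d_k-\ell_k/2-Z$ takes the following values, where $l\neq k$ and $\beta=\beta(X)$:
\[
\begin{array}{ll}
\xi-\ell_k/2-Z&\text{at position $\xi$ of bus $k$},\\
\beta_k\ell_k-t&\text{at }(k,X,t),\\
\omega_k\ell_k+g_k(v)&\text{at }v\in\mathcal{M}_\omega,\\
\beta_k\ell_k+P_{kl}+t&\text{at }(l,X,t),\\
P_{kl}+Z+\tau&\text{at depth $\tau$ of bus $l$}.
\end{array}
\]
The fourth line has one exception. If $X$ is an upper sibling in direction $k$, and $\beta'$ is the corner of its lower sibling, then $f_k(l,X,t)$ is the minimum of that line and
\begin{equation}
\label{return}
\beta'_k\ell_k+P_{kl}+2t^++1-t.
\end{equation}
\end{prop}
\begin{proof}
The value (\ref{return}) is the smaller one exactly when
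\[
2(t^+-t)+1<(\beta_k-\beta_k')\ell_k,
\]
and parity excludes a tie. We then call the node \emph{$k$-returning}. The top node of such a wire is $k$-returning, and every returning node satisfies
\begin{equation}
\label{neartop}
t^+-t<U/2,\quad\text{and hence}\quad t>U.
\end{equation}
In particular, no bottom node is returning.

We apply the descent test to the stated values. On bus $k$ they decrease toward the leader. The top of the slice $\{\omega_k=a\}$ has value $a\ell_k-Z$, and its two bus neighbors have values $a\ell_k-Z-1$ and $a\ell_k-Z$. On the wires of type $k$, siblings and their parent have the same $\beta_k$. So every such node descends upward, and the port $p_k$ of each module descends into its wire. The other module nodes descend inside their module.

Consider the wires of type $l\neq k$. The bottom node above port $p_l$ of $\mathcal{M}_\omega$ exceeds the value $\omega_k\ell_k+P_{kl}$ of that port by one. In a triangle, let $F$ be the value at the top of the lower sibling, which is not returning. The bottom of the parent has value $F+1$. The top of the upper sibling has value $F+1$ if the direction is $k$, and $F$ otherwise. Along a wire the values change by at most one. A node that is not $k$-returning descends downward, passing from a bottom node to the lower child or to the port. A $k$-returning node descends upward, or to the lower sibling if it is the top node.

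Finally, every slice of type $l$ has $\beta_k=0$, so its top has value $P_{kl}+Z$. The nodes of bus $l$ descend toward these tops, and adjacent nodes of different blocks have equal depth. All edges and nodes have now been checked.
\end{proof}

\begin{prop}
\label{resolve}
The network $\mathcal{H}'$ is $\gamma R$-admissible.
\end{prop}
\begin{proof}
We first bound the distances. On the modules, $0\leq f_k<U$. On the wires of type $l\neq k$,
\begin{equation}
\label{wirerange}
0<f_k\leq P_{kl}+Z,
\end{equation}
because $\beta_k=0$ on the slices, while $t\leq Z-T$ and $\beta_k\ell_k<T$ on the other boxes. On the wires of type $k$ we have $f_k<U-t$, and on bus $k$ we have $f_k<0$. The largest values therefore occur on the other buses, and $d_k\leq2Z+14R\leq\gamma R$ by (\ref{sizes}).

It remains to show that the leaders are resolving. By Proposition \ref{distances}, a node $(k,X,t)$ and an index $l\neq k$ satisfy
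\begin{equation}
\label{sum}
f_k+f_l-P_{kl}=\beta_k\ell_k+\beta_l\ell_l
\end{equation}
if the node is not $l$-returning. If it is $l$-returning, then the left side of (\ref{sum}) is odd, and
\begin{equation}
\label{diff}
f_l-f_k=\beta_l'\ell_l-\beta_k\ell_k+P_{kl}+2t^++1.
\end{equation}
Suppose that $u$ and $v$ have the same values $f_1,\dots,f_m$. Up to exchanging them, there are five cases.

\emph{Case 1: $u$ lies on bus $k$.} Then $f_k(u)<0$, and $f_l(u)>P_{kl}+Z$ for $l\neq k$. The first inequality places $v$ on bus $k$ or on a wire of type $k$. The second excludes the wires, by (\ref{wirerange}). Since $f_k$ is injective on bus $k$, we get $u=v$.

\emph{Case 2: both nodes lie in modules.} Since $0\leq g_k\leq4R<\ell_k$, the value $f_k$ determines both $\omega_k$ and $g_k$. Proposition \ref{module}(c) gives $u=v$.

\emph{Case 3: $u=(k,X,t)$ and $v\in\mathcal{M}_\omega$.} From $\beta_k\ell_k-t=f_k(v)\geq\omega_k\ell_k$ we obtain $\beta_k>\omega_k$ and $t<U$. By (\ref{neartop}), $u$ is not returning. So (\ref{sum}) gives, for every $l\neq k$,
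\[
\eta_{kl}(v)=(\beta_k-\omega_k)\ell_k+(\beta_l-\omega_l)\ell_l.
\]
By (\ref{arith}) and Proposition \ref{module}(a), this number is even, positive and less than $R$. This contradicts Proposition \ref{module}(b).

\emph{Case 4: $u$ and $v$ lie on wires of different types $k$ and $l$.} Since $f_k(u)=f_k(v)>0$, the height of $u$ is less than $U$. By symmetry, so is the height of $v$. Neither node is returning, so (\ref{sum}) and (\ref{arith}) show that their boxes have the same $\beta_k$. Then $f_k(u)<\beta_k\ell_k<f_k(v)$, a contradiction.

\emph{Case 5: both nodes lie on wires of type $k$.} For each $l\neq k$, the parity of $f_k+f_l-P_{kl}$ shows that either both nodes are $l$-returning or neither is. Fix one such $l$. If neither is, then (\ref{sum}) and (\ref{arith}) show that they have the same $\beta_k$. Suppose that both are. Equality of $f_k$ implies that their heights differ by less than $U$. By (\ref{neartop}), their top heights differ by less than $3U/2<T$, and hence coincide. Now (\ref{diff}) and (\ref{arith}) again show that they have the same $\beta_k$.

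Equality of $f_k$ now gives equal heights, and hence equal levels. For each $l\neq k$, equality of $f_l$ gives the same $\beta_l$ if the nodes are not $l$-returning. If they are, it gives the same $\beta'_l$, which determines $\beta_l$ at a given level. The two boxes thus have the same type, level and corner, so $u=v$.
\end{proof}

We now turn from the distances to the dynamics. Let $\rho$ and $\rho'$ be the ranks of the controllability matrices of $\mathcal{H}$ and $\mathcal{H}'$.

\begin{prop}
\label{spectrum}
If $\rho\leq m^2cR$, then
\begin{equation}
\rho'\leq m^2c\,\gamma R,\qquad q(\mathcal{H}')\leq q(\mathcal{H})+mc^m\gamma R.
\end{equation}
\end{prop}
\begin{proof}
Let $W_{\mathcal{H}}$ be the range of the controllability matrix of $\mathcal{H}$. Let $W_{\mathcal{M}}$ consist of the functions on $\mathcal{M}$ whose restriction to $\mathcal{H}$ lies in $W_{\mathcal{H}}$. It has dimension $\rho+3mR$ and contains the indicators of the ports. Only the leaders of $\mathcal{H}$ have neighbors outside $\mathcal{H}$, and their indicators lie in $W_{\mathcal{H}}$. Hence $W_{\mathcal{M}}$ is invariant under the Laplacian of $\mathcal{M}$.

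For each $k$, let $W_k$ consist of the functions $x$ on $\mathcal{H}'$ such that
\begin{enumerate}
\item[(i)] the restriction of $x$ to $\mathcal{M}_\omega$ lies in $W_{\mathcal{M}}$ and depends on $\omega$ only through $\omega_k$;
\item[(ii)] for every type $l$, including $l=k$, the value $x(l,X,t)$ depends only on $l$, $t$ and $\beta_k(X)$;
\item[(iii)] on each bus $l\neq k$, the value depends only on the depth.
\end{enumerate}
There is no condition on bus $k$, so $W_k$ contains the indicator of leader $k$. Let $L'$ be the Laplacian of $\mathcal{H}'$ and let $x\in W_k$. We check that $L'x\in W_k$.

On $\mathcal{M}_\omega$, the function $L'x$ is the module Laplacian applied to the restriction of $x$, plus a combination of the port indicators. By (i) and (ii), the coefficients of this combination depend only on $\omega_k$. So (i) holds for $L'x$.

For a box of given type and level, $\beta_k$ determines the $k^{th}$ corner entries of its sibling, its parent and its two children, whenever these exist. At level $0$ it also determines the value at the adjacent port. For a slice of type $k$ it determines the slice itself, while the top of a slice of type $l\neq k$ has two bus neighbors of depth one. In all cases, the multiset of values at the neighbors of $(l,X,t)$ depends only on $l$, $t$ and $\beta_k(X)$. So (ii) holds.

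On bus $l\neq k$, an edge between nodes of equal depth contributes nothing to $L'x$. The remaining edges are the same in every block, and the tops of all slices of type $l$ carry the same value, since they have $\beta_k=0$. So (iii) holds.

Counting the free parameters on the modules, wires and buses gives
\begin{align*}
\dim W_k&\leq c(\rho+3mR)+mcZ+11mcR\\
&=c\rho+mc(Z+14R).
\end{align*}
The subspace $W_1+\dots+W_m$ is invariant and contains all leader indicators. By (\ref{sizes}),
\[
\rho'\leq m^2cR\,(mc+26\,msc)\leq m^2c\,\gamma R.
\]

For the second inequality, note that $W_{\mathcal{H}}^\perp$ has a basis of Laplacian eigenvectors of $\mathcal{H}$, all of which vanish at the leaders. Placing one of them on any copy of $\mathcal{H}$, and zero elsewhere, gives an eigenvector of $L'$ with the same eigenvalue. There are at most $mc^mZ$ wire nodes and $11mcR$ bus nodes. So these eigenvectors span an invariant subspace of codimension at most
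\begin{align*}
&c^m(\rho+3mR)+mc^mZ+11mcR\\
&\qquad\leq c^m\big(\rho+m(Z+14R)\big)\leq mc^m\gamma R.
\end{align*}
Its orthogonal complement contributes at most this many further eigenvalues.
\end{proof}

Propositions \ref{resolve} and \ref{spectrum} reproduce their own hypotheses with $\gamma R$ in place of $R$, so the operation can be repeated.

\textit{Proof of Theorem \ref{main}:}
Let $\mathcal{H}_0$ be a path on $m$ nodes, all of them leaders, and let $R_0=2mc$. This network is $R_0$-admissible, its rank is $m\leq m^2cR_0$, and $q(\mathcal{H}_0)\leq m$. Put $R_i=\gamma^iR_0$, and let $\mathcal{H}_{i+1}=\mathcal{H}_i'$ be built with $R=R_i$. By induction, $\mathcal{H}_j$ is $R_j$-admissible, has at least $c^{mj}$ nodes, and has rank at most $m^2cR_j$. Moreover,
\begin{align*}
q(\mathcal{H}_j)&\leq m+mc^m(R_1+\dots+R_j)\\
&\leq2mc^mR_j=4m^2c^{m+1}(48ms)^j\,c^j.
\end{align*}
Given $N\geq4$, choose
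\[
s=\left\lceil\sqrt{\log N\,\log\log N}\,\right\rceil,\qquad
j=\left\lceil\frac{\log N}{ms}\right\rceil.
\]
Then $c^{mj}\geq N$ and $c^j\leq cN^{1/m}$. Hence $\mathcal{G}=\mathcal{H}_j$ has at least $N$ nodes, and
\[
\log\frac{q(\mathcal{G})}{N^{1/m}}\leq\log(4m^2)+(m+2)s+j\log(48ms).
\]
For fixed $m$, each term on the right is $O(\sqrt{\log N\,\log\log N})$. This proves (\ref{upper}). \hfill$\Box$

\section{Conclusion}
\label{conclusion}
In this paper we determined, at the level of exponents, how much controllability is guaranteed when the leaders distinguish all agents by their distances. For connected undirected networks with unit weights and a fixed number $m\geq2$ of resolving leaders, the smallest rank of the controllability matrix is $n^{1/m+o(1)}$. This exponent is attained with maximum degree three, on networks whose equitable partition bound equals the number of nodes. With positive weights, the example of Section \ref{controllability} attains the order $n^{1/m}$ up to a factor depending only on $m$. With unit weights, our two bounds differ by a factor $2^{O(\sqrt{\log n\,\log\log n})}$, and we do not know whether this factor can be replaced by a constant.

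\end{document}
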